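# Fault-Tolerant Network Upgrade Problems with Redundant Units or Unit Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Installing a fast unit at a node of a network lowers the delay of the links at that node. Krumke, Noltemeier, Marathe and Ravi asked for the cheapest installation that connects the network by links of delay at most δ. We study this question when units can fail. Each pair s, t of nodes has an arbitrary requirement k(s,t), and must stay connected by such links after any k(s,t) − 1 units fail.

In two settings we obtain guarantees that depend only on the maximum degree Δ, and not on the requirements or the size of the network. For arbitrary costs, when a node may hold several units, we give a randomized O(log Δ)-approximation. For unit costs, when a node may hold only one unit, we give a deterministic (ln Δ + 4)-approximation. Unless P = NP, no deterministic polynomial time algorithm achieves ln Δ − O(ln ln Δ) in either setting.

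Both results hold for survivable network design in hypergraphs of rank r, relative to the cut relaxation. The guarantees are O(log r) for arbitrary costs when hyperedges may be repeated, and H(r−1) + 3 for unit costs without repetition. The best earlier published guarantee that depends on r alone is r. The case of arbitrary costs without repetition is left open.

## 1 Introduction

In the node upgrading model of Paik and Sahni [19], one pays for equipment at a node and all incident links become faster. Krumke, Noltemeier, Marathe and Ravi [15] studied the cheapest upgrade that yields a spanning tree of bottleneck delay at most δ. They proved a guarantee of 2 ln n for arbitrary costs and 4(2 + ln Δ) for unit costs. They also showed that the problem is as hard to approximate as Set Cover.

A cheap solution routes many connections through each upgraded node, so a single failure can break many of them. An operator will therefore want redundancy, in different amounts for different pairs. We ask whether this makes the problem harder to approximate.

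The question lies between two classical theorems. Sets of size at most r can be used to cover a ground set within a factor H(r) of the optimum [7], where H denotes the harmonic number. Ordinary edges can be used to meet arbitrary connectivity requirements within a factor of 2 [12]. An upgrade acts as a hyperedge, and one would like both conclusions at once: a logarithmic loss in the size of a hyperedge, and no loss in anything else.

We prove this for arbitrary costs when nodes may hold redundant units, and for unit costs when they may not. Each setting contains one of the two problems of [15].

Section 2 defines the problems and states the results. Section 3 treats arbitrary costs, Section 4 treats unit costs, and Section 5 gives the lower bound.

## 2 Our Contributions

### 2.1 Problem Formulation

We are given a network of maximum degree Δ ≥ 2 with link delays, a factor 0 < ρ < 1 and a bound δ. A *unit* at node v costs cost(v) ≥ 0. A node is *upgraded* as long as at least one of its units works. Each upgraded endpoint multiplies the delay of a link by ρ. A link is *fast* if its delay is at most δ.

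The *type* of a link is the number of upgraded endpoints (0, 1 or 2) that it needs to be fast. Links that cannot become fast are discarded.

**Definition 2.1** Let an integer k(s,t) ≥ 0 be given for each pair of nodes. An installation is *feasible* if every pair with k(s,t) ≥ 1 is joined by a path of fast links whenever fewer than k(s,t) units fail.

- FT-BSTP asks for a cheapest feasible installation, with any number of units per node.
- FT-UBSTP asks for a feasible installation with the fewest units, with at most one unit per node.

When all requirements equal 1, these are the problems BSTP and UBSTP of [15]. We assume throughout that instances are feasible.

We work in a more general setting. Let (V,E) be a hypergraph with m hyperedges, each of size between 2 and r, and with costs c_e ≥ 0. Parallel hyperedges are allowed. A hyperedge *crosses* S ⊆ V if it meets both S and V∖S. For a weighting or multiset y of hyperedges, d_y(S) is the total weight of those crossing S. Put

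f(S) = max{k(s,t) : s ∈ S, t ∉ S},

with f(∅) = f(V) = 0. We say that y *covers* the requirements if d_y ≥ f.

*Hypergraph survivable network design* asks for a cheapest cover. The cover is a multiset if repetition is allowed, and a set otherwise. The *cut relaxation* minimizes c·x subject to d_x ≥ f and x ≥ 0, with the additional constraint x ≤ 1 if repetition is not allowed. We denote its value by LP.

**Lemma 2.2** FT-BSTP is a special case of the hypergraph problem with repetition. FT-UBSTP is a special case of the hypergraph problem with unit costs and without repetition. In both cases r = Δ + 1.

**Proof:** Create a new vertex, the *midpoint*, for each link of type 2. The hyperedge of node v consists of v, its neighbors along links of type 1, and the midpoints of its links of type 2. Contract all links of type 0. Drop the pairs and hyperedges that shrink to a single vertex.

A link of type 1 is fast exactly when the hyperedge of one of its endpoints is present. A midpoint joins the hyperedges of two different nodes exactly when its link is fast. Hence two nodes are joined by fast links exactly when they are connected by the hyperedges of the working units. This survives any k − 1 failures exactly when every set separating the two nodes is crossed by the hyperedges of at least k units. □

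### 2.2 Summary of Results

**Theorem 2.3** Hypergraph survivable network design with repetition, arbitrary costs and arbitrary requirements has a randomized polynomial time algorithm that always returns a cover, of expected cost O(log r)·LP. If every positive requirement is at least 4r, the expected cost is O(1)·LP. In particular, FT-BSTP can be approximated within O(log Δ).

The hidden constants are absolute. They are large, and we have not optimized them.

**Theorem 2.4** Hypergraph survivable network design without repetition, with unit costs and arbitrary requirements, has a deterministic polynomial time algorithm that returns a cover of size at most (H(r−1) + 3)·LP. In particular, FT-UBSTP can be approximated within H(Δ) + 3 ≤ ln Δ + 4.

The lower bound is a direct consequence of the reduction in [15] and a theorem of Trevisan [20].

**Theorem 2.5** It is NP-hard to approximate FT-BSTP or FT-UBSTP within ln Δ − O(ln ln Δ), even when all costs and requirements are 1.

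| Problem | Costs | Units per node | Guarantee | NP-hard factor |
|---|---|---|---|---|
| FT-BSTP | arbitrary | any number | O(log Δ) | ln Δ − O(ln ln Δ) |
| FT-UBSTP | 1 | at most one | ln Δ + 4 | ln Δ − O(ln ln Δ) |

*Table 1: Results for arbitrary pairwise requirements.*

We do not obtain such a guarantee when costs are arbitrary and each node is also limited to one unit.

### 2.3 Related Work

The problems of [15] were developed further in [16]. Their analysis follows the spider method of Klein and Ravi [13]. For the related weighted connected dominating set problem, Zhou et al. [23] give a guarantee of 2H(Δ).

The closest earlier results concern hypergraphs. Zhao, Nagamochi and Ibaraki obtained the guarantee rH(k), where k is the largest requirement [22]. Their reduction to element connectivity gives the guarantee r [21, 5]. As Chekuri and Rukkanchanunt [5] explain, the problem is essentially node-weighted element connectivity, for which Nutov [18] proved O(k log n). These results allow arbitrary costs without repetition, but each is linear in r or grows with the instance. In our two settings, we know of no published guarantee for general requirements that is sublinear in r and independent of the other parameters.

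We borrow several ideas.

- Rounding requirements to powers of two when edges may be repeated is due to [1, 9].
- Lemma 3.3 uses the moat-growing method of [1, 10]. Its purchasing rule is related to the age-based rule of Könemann, Sadeghian and Sanità [14].
- Isolating a part of the instance behind a small cut appears in work on Steiner forest packing [17, 4].
- Our spiders use the disjoint-paths device of Borchers and Du [2].
- Grouping flow endpoints along a tree is familiar from [3].
- Meeting degree requirements first and repairing connectivity afterwards is the plan of Cheriyan and Thurimella [6], and of the unit-cost algorithm in [15].

The main new step is Lemma 3.7. It bounds the cost of completing a solution by the branching of certain laminar families. Lemma 3.8 and Section 4 then control this branching for all requirement values at once.

## 3 An Approximation Algorithm for FT-BSTP

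### Overview

Round each positive requirement up to a power of two. Let x be an optimal solution of the resulting relaxation, so that c·x ≤ 2·LP. The pairs of requirement θ form *class* θ. A *terminal* is an endpoint of a pair of positive requirement.

There are only O(log r) classes below 4r. We serve them by a primal-dual procedure that pays the logarithmic factor once for all of them.

There may be many larger classes, and we serve them together at cost O(c·x). Jain's algorithm can serve many classes at once, but it pays for a hyperedge separately at every vertex where the hyperedge is used. This can lose a factor of r. We show that after a random sample has been bought, a hyperedge is needed at only a constant number of vertices, on average by cost.

> **Algorithm Redundant-Upgrade**
>
> 1. Buy ⌊2x_e⌋ copies of every hyperedge e. Discard the classes θ ≥ m, and cap every x_e at m.
> 2. Serve the classes θ < 4r by Lemma 3.3, and discard them.
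> 3. Split the remaining pairs into groups (Lemma 3.4), and buy a common backbone (Lemma 3.5).
> 4. For each group, replace its fractional solution by spiders (Lemma 3.6).
> 5. For each group, buy 16 copies of a random sample of its spiders, and complete the solution by Lemma 3.7.

*Figure 1: The algorithm for arbitrary costs.*

Step 1 costs at most 2c·x. It serves every class θ ≥ m, because d_{⌊2x⌋}(S) ≥ 2θ − m ≥ θ whenever S separates a pair of that class.

We use the following known facts. For y ≥ 0, the function d_y is symmetric and satisfies both

d_y(A) + d_y(B) ≥ d_y(A∩B) + d_y(A∪B),  (1)

d_y(A) + d_y(B) ≥ d_y(A∖B) + d_y(B∖A).  (2)

A function is *skew-supermodular* if, for all A and B, it satisfies the reverse of (1) or the reverse of (2). The function f is skew-supermodular, and hence so is f − d_y [12, 5]. Checking one hyperedge at a time also gives

d_y(A∩S) + d_y(A∖S) ≤ d_y(A) + 2d_y(S).  (3)

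**Theorem 3.1 (Jain [12])** Let p be an integer skew-supermodular function on the vertex sets of a graph with nonnegative edge costs. If y is a vector of edge values in [0,1] with d_y ≥ p, then some edge set J satisfies d_J ≥ p and costs at most twice as much as y. Such a set can be found in polynomial time, given a separation oracle for the relaxation.

In our applications, separation is a minimum cut computation for each pair.

The *element connectivity* of two terminals of a graph is the maximum number of paths between them that share no edge and no non-terminal.

**Theorem 3.2 (Chekuri and Korula [4], extending [11])** For any edge between two non-terminals, either deleting it or contracting it preserves the element connectivity of all pairs of terminals.

### Small Requirements

**Lemma 3.3** Suppose there are h classes below 4r. A multiset covering them, of cost at most 3(h + H(hr))·c·x, can be found in polynomial time.

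**Proof:** For class θ we create θ *layers*. Each layer builds a hypergraph, initially empty, that will connect all pairs of the class. Layers of the same class use different copies of hyperedges. Layers of different classes may share a copy.

A component of a layer is *active* if it separates a pair of its class. At time t, let ν_ℓ(t) be the number of active components of layer ℓ, and let n_ℓ(e,t) be the number of them crossed by e. Define

gain(e,t) = Σ_θ max{(n_ℓ(e,t) − 1)⁺ : ℓ is a layer of class θ}.

Time runs from 0 until no active component remains. Two rules are applied whenever possible.

- *Tentative insertion.* Hyperedge e has a clock in each layer ℓ, which runs while n_ℓ(e,t) ≥ 1. When the clock reaches c_e, insert e into the layer, unless it is already there.
- *Shared purchase.* If gain(e,t) ≥ 1 and t·gain(e,t) ≥ c_e, buy one copy of e. In each class that contributes to the gain, insert it into a layer attaining the maximum.

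At the end, examine the tentative hyperedges of each layer in reverse order of insertion. Delete a hyperedge if the layer still connects its pairs without it. Buy a separate copy of each one that is kept. There are fewer than 8r layers, so the procedure runs in polynomial time.

Let Y = Σ_ℓ ∫ ν_ℓ(t) dt. The number of active components never increases, and a shared purchase lowers it by at least its gain. A drop of one at time t accounts for t in Y. Hence the shared purchases cost at most Y.

Next, fix a layer and a time t between events. Let K be the set of kept tentative hyperedges inserted after t. We claim that at most 2ν_ℓ(t) of them have a running clock.

Form the incidence graph between the components at time t and the hyperedges that lie in K or are later inserted as shared purchases. Each e ∈ K separates two active components in this graph. Indeed, when e was examined, all these hyperedges and all those inserted before t were present, and some pair still needed e.

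For each e ∈ K with a running clock, mark one incidence with an active component. The marked incidences form a forest. Extend it to a spanning forest, and repeatedly remove nodes of degree at most one that are not active components. Every e ∈ K survives, and so does every marked incidence. All surviving nodes other than active components have degree at least two. The degrees of the active components therefore sum to at most 2ν_ℓ(t), which proves the claim.

The cost of a kept hyperedge is the running time of its clock. So the kept hyperedges cost at most 2Y.

It remains to bound Y. In a layer of class θ, every active component S has d_x(S) ≥ θ. Thus ν_ℓ(t) ≤ Σ_e (x_e/θ)·n_ℓ(e,t). Each clock runs for time at most c_e. Summing over all layers gives

Y ≤ Σ_e x_e ( h·c_e + ∫ gain(e,t) dt ).

Between events, gain(e,t) ≤ min{hr, ⌊c_e/t⌋}. The integral of this bound is c_e·H(hr). □

### Group Decompositions

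From now on, all positive requirements are at least 4r. We divide the pairs into groups that can be treated separately.

**Lemma 3.4** In polynomial time one can partition the pairs into groups and find a vector x^g for each group g such that:

(a) x^g covers the pairs of g, and Σ_g x^g ≤ 4x;

(b) d_x(S) ≥ r/2 whenever S separates two terminals of the same group.

**Proof:** We maintain a vector u ≤ x that covers the pairs not yet grouped. Initially u = x.

Choose an inclusion-minimal set Q that contains a terminal of an ungrouped pair and has d_u(Q) ≤ r. Such a set exists since V qualifies, and it can be found by repeated minimum cut computations. No ungrouped pair is separated by Q. The ungrouped pairs inside Q form the next group g.

If S separates two terminals of g, minimality gives d_u(Q∩S) > r and d_u(Q∖S) > r. By (3), d_u(S) > r/2. This proves (b).

Now lower the coordinates of u one at a time, as far as possible, subject to two conditions: no coordinate falls below half its value, and the ungrouped pairs outside Q stay covered. Call the result y. Call e *light* if y_e = u_e/2. Every other hyperedge crosses a *tight* set, meaning a set S that separates an ungrouped pair a, b outside Q and has d_y(S) = k(a,b).

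Fix a pair s, t of g. Among the sets Z with s ∈ Z ⊆ Q that minimize d_y(Z), take an inclusion-minimal one. Then d_y(Z) ≤ r, and so d_u(Z) ≤ 2r.

Let S be tight. By complementing, we may assume s ∉ S. The set S∖Z separates the same pair outside Q, so d_y(S∖Z) ≥ d_y(S). By (2), d_y(Z∖S) ≤ d_y(Z). The choice of Z now gives Z∩S = ∅. Consequently every hyperedge contained in Z is light.

Let A contain s but not t. Then d_u(A∩Z) ≥ k(s,t). A hyperedge crossing A∩Z either crosses Z, or lies in Z and crosses A. So the light hyperedges crossing A have u-weight at least k(s,t) − 2r ≥ k(s,t)/2.

Let x^g equal 2u on the light hyperedges and 0 elsewhere. It covers g, and x^g ≤ 4(u − y). Continue with u := y. The differences telescope, which gives (a). □

**Lemma 3.5** In polynomial time one can find a multiset B of hyperedges of cost at most 4c·x, and for each group g an abstract path P_g through its terminal set T_g, such that

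d_{P_g}(S∩T_g) ≤ 2d_B(S) for all S ⊆ V.

**Proof:** Replace each hyperedge e by a spanning star. Give each edge of the star cost c_e and value min{1, 2x_e/r}. By Lemma 3.4(b), these values fractionally connect the terminals of each group. Their cost is at most 2c·x.

Theorem 3.1 gives a forest of cost at most 4c·x that connects each T_g. Let B contain a separate copy of the corresponding hyperedge for each edge of this forest. Let P_g visit T_g in depth-first order. The tree paths between consecutive terminals use each forest edge at most twice. □

We buy 32 copies of the *backbone* B. Each group may then regard 16 copies of its path as free. Groups can share this capacity because their requirements are checked separately.

### Spider Decompositions

We next eliminate the non-terminals of a group. A *spider* is a connected multiset of hyperedges together with between 2 and r terminals contained in them, called its *feet*. Its cost is the total cost of its hyperedges.

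We regard a spider as one hyperedge on its feet. Buying it means buying separate copies of its members. If a set separates its feet, one of these copies crosses that set.

**Lemma 3.6** Let M = max{m, 16}. For each group g, one can find in polynomial time a family of spiders of total cost at most 16M·c·x^g with the following property. Every subset of T_g that separates a pair s, t of g is crossed by at least M·k(s,t) spiders.

**Proof:** Discard the hyperedges with x^g_e < 1/(2M). This removes weight at most 1/2 from any cut. Take ⌈2M x^g_e⌉ ≤ 4M x^g_e copies of each remaining hyperedge. There are polynomially many copies. By Menger's theorem, they contain M·k(s,t) hyperedge-disjoint paths between s and t.

Form a graph whose terminals are T_g and whose non-terminals are the copies. Join each copy to the terminals it contains, and join two copies if they intersect. Each pair s, t of g has element connectivity at least M·k(s,t).

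Apply Theorem 3.2 until no two non-terminals are adjacent, testing each operation by flow computations. Each non-terminal now represents a connected set Z of copies, and these sets are disjoint. Let N(Z) be its set of terminal neighbors. Any subset of T_g separating s from t splits at least M·k(s,t) of the sets N(Z).

It therefore suffices to replace each Z with |N(Z)| ≥ 2 by spiders whose feet form a connected hypergraph on N(Z), using each member of Z at most four times.

Take a minimal tree containing N(Z) in the vertex–hyperedge incidence graph of Z. Attach a new leaf to each terminal of N(Z) to represent it. Root the tree at an internal node. Replace each vertex-node with more than two children by a binary tree of nodes of cost zero. Now every node has at most r children.

Order the children of every node. The edges to first children partition the nodes into *chains*, each ending at a leaf. For each node a with at least two children, form a spider from:

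- the chains starting at the children of a other than the first;
- the part of a's own chain from a down to the next branching node a′, or down to the leaf if there is none;
- the chain starting at the second child of a′, if a′ exists.

Its feet are the leaves reached, one for each child of a.

Consecutive spiders along a chain share a foot, and the last contains the leaf of that chain. Unless the chain starts at the root, this leaf is also a foot of the spider at the parent of the chain. So the feet form a connected hypergraph. A node lies in at most two spiders formed on its own chain, and in at most two formed on the parent chain. □

### A Completion Lemma

The next lemma applies to any instance, with or without repetition. View a laminar family as a forest ordered by inclusion. A *strand* is a path in this forest in which each set is the parent of the next. Its largest set is its *top*.

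**Lemma 3.7** Let G be a multiset of hyperedges. Let 𝓔 be a family of hyperedges with costs c, and let z ∈ [0,1]^𝓔 satisfy d_G + d_z ≥ f. For w > 0, let z_{<w} be the restriction of z to the hyperedges of cost less than w, and put

q_w = f − d_G − d_{z_{<w}}.

In polynomial time one can find a set F ⊆ 𝓔 with d_G + d_F ≥ f and

c(F) ≤ 2c·z + ∫₀^∞ X(w) dw,

where X has the following properties. It vanishes above the largest cost. For every w there is a laminar family 𝓛_w of sets S with q_w(S) > 0 such that, for every partition of 𝓛_w into strands,

X(w) ≤ Σ_{tops S} q_w(S).  (4)

**Proof:** A *trimming* distributes the weight z_e of each hyperedge over subsets Z ⊆ e, so that these weighted pieces together with G still cover f. Write z_{e,Z} for their weights.

Order 𝓔 by nonincreasing cost. Choose a trimming that lexicographically minimizes the sequence of values Σ_Z z_{e,Z}|Z|. It exists by compactness, and it is used only in the analysis. Define

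X(w) = Σ_{e: c_e ≥ w} Σ_Z z_{e,Z} (|Z| − 2)⁺.

*Finding F.* For each e ∈ 𝓔 and v ∈ e, create a new vertex, called a *port*. Join it to v by an edge of cost c_e, called a *spoke*. Add one free hyperedge on the ports of each e. This is the reduction of [21, 5]. The function obtained from f by subtracting the cut functions of G and of the free hyperedges is skew-supermodular.

Give the spoke of e at v the value Σ z_{e,Z}, summed over the pieces Z ∋ v with |Z| ≥ 2. These values cover that function. To see this, fix a cut and a hyperedge e. If the ports of e are split, their free hyperedge contributes 1 ≥ z_e. Otherwise, every crossing piece of e has a vertex on the side opposite to the ports, and its spoke crosses the cut.

The values have total cost at most Λ := 2c·z + ∫X(w) dw. Theorem 3.1 finds a feasible set of spokes of cost at most 2Λ. Let F consist of the hyperedges with at least two chosen spokes. Then c(F) ≤ Λ.

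To check feasibility, take a set S of original vertices and extend it to the ports as follows. If the vertices with chosen spokes of e all lie on one side, put all ports of e on that side. Then e contributes nothing to the cut. Otherwise e belongs to F and crosses S. In that case put each port on the side of its own vertex, so that e contributes exactly one. Hence d_G(S) + d_F(S) ≥ f(S).

*The laminar family.* Fix w. Let ζ be the weighted family of pieces of the hyperedges of cost at least w. Restoring all cheaper hyperedges to full size keeps the trimming feasible, so d_ζ ≥ q_w. Call a set *tight* if equality holds.

Let Z be a piece of positive weight in ζ with |Z| ≥ 3, and let v ∈ Z. Even with the cheaper hyperedges restored, no weight can be moved from Z to Z − v, by lexicographic minimality. So some tight set S is crossed by Z but not by Z − v. Call it a *witness* for (Z,v). Then S∩Z is {v} or Z − v.

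Let A and B be tight. Let (A′,B′) be (A∩B, A∪B) or (A∖B, B∖A), chosen so that q_w(A′) + q_w(B′) ≥ q_w(A) + q_w(B). By (1) or (2), both A′ and B′ are tight, and each piece of positive weight crosses exactly as many of A′, B′ as of A, B. The set Z − v crosses at most as many of A′, B′ as of A, B. Thus, if A or B is a witness for (Z,v), then so is A′ or B′.

Start with one witness for each (Z,v). Whenever two of the sets divide the ground set into four nonempty parts, replace them in this way. Each replacement decreases Σ|S|·|V∖S|, so the process ends.

Complement sets as needed so that all avoid one fixed vertex. Remove duplicates and sets that witness nothing. The result is a laminar family 𝓛_w with a witness for every (Z,v). Its members satisfy q_w(S) = d_ζ(S) > 0.

*Counting.* Fix a partition into strands and a piece Z as above. Two sets meeting Z in Z − v and Z − v′, with v ≠ v′, would intersect without being nested. So at least |Z| − 1 vertices v have a witness that meets Z in {v}. These witnesses are pairwise disjoint, and therefore lie on different strands.

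The tops of these strands all meet Z, and at most one of them contains Z. For suppose that two distinct tops satisfy Z ⊆ U₂ ⊂ U₁. The witness on the strand of U₁ meets U₂ and does not contain it, so it lies inside U₂. Then U₂ belongs to the strand of U₁, a contradiction.

Thus Z crosses at least |Z| − 2 tops. Summing over the pieces and using tightness proves (4). □

### A Sampling Argument

Fix a group, with terminal set T and path P. Until the end of Lemma 3.8, the ground set is T and f refers to the pairs of this group.

Give each spider of Lemma 3.6 weight 1/M. Let R contain each spider independently with probability 5/M.

For w > 0, call a spider *cheap* if its cost is less than w, and *expensive* otherwise. Let N_w be the total weight of the expensive spiders, and let R_w be the set of expensive spiders in R. Define

a(S) = d_P(S) + (weight of the cheap spiders crossing S).

Call S *weak* if a(S) + d_R(S) < f(S)/16.

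Call a laminar family *graded* if S ⊊ S′ implies f(S) < f(S′) for its members. Let β(w) be the maximum of Σ f(S) over all graded families of weak sets.

**Lemma 3.8** For every w > 0, we have E[β(w)] ≤ 41N_w.

**Proof:** We first choose, independently of R, a small collection of pairs that represents all weak sets.

*Representative pairs.* Fix a class θ. Call two terminals equivalent if no set S with a(S) < θ/16 separates them. Call the equivalence classes *clusters*. Let D_θ be a maximal collection of pairs of requirement θ that forms a forest on the clusters.

A weak set S with f(S) = θ splits no cluster. It separates some pair of requirement θ, and hence some pair of D_θ.

Suppose D_θ is nonempty, and let j be the number of clusters it touches. Start with the partition {T}. While a part contains two touched clusters, split it along a set S with a(S) < θ/16 that separates them. We end with j parts. By (3), their a-values sum to at most jθ/8.

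Each part separates a pair of D_θ, so it is crossed by spiders of total weight at least θ. An expensive spider crosses at most r parts. Thus rN_w ≥ 7jθ/8. Since θ ≥ 4r,

|D_θ| ≤ j ≤ N_w/2.  (5)

*Blocks.* Consider a pair of D_θ in either order (s,t). There are Mθ spider-disjoint paths from s to t. Since s and t lie in different clusters, fewer than Mθ/16 of these paths use only cheap spiders.

Choose Mθ/2 of the other paths. For each, record its first expensive spider and the terminal at which the path enters that spider. Sort the records by the position of this terminal on P, and divide them into θ/2 consecutive *blocks* of M records. The subpaths of P spanned by different blocks are edge-disjoint.

A block is *hit* if one of its recorded spiders lies in R. Blocks are missed independently, each with probability at most e⁻⁵. Call (s,t) *bad* if fewer than θ/4 blocks are hit. This has probability at most 2^{θ/2}·e^{−5θ/4} ≤ 2^{−θ}.

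Let b be the sum of the requirements of the bad ordered pairs, over all classes. By (5), and since θ ≥ 8,

E[b] ≤ N_w Σ_{θ≥8} θ·2^{−θ} ≤ N_w/2.  (6)

Suppose (s,t) is not bad, and let A be any set containing s. Each hit block falls into one of three cases.

- Its subpath has an edge crossing A. That edge contributes 1 to a(A).
- Its subpath lies outside A. Then each of its M paths crosses A on a cheap spider, and together they contribute at least 1 to a(A).
- Its subpath lies inside A. Then one of its recorded spiders belongs to R_w and meets A.

Different blocks use different edges of P and different spiders. Hence at least θ/4 − a(A) spiders of R_w meet A, and

|{e ∈ R_w : e ⊆ A}| ≥ θ/4 − a(A) − d_R(A).  (7)

*Summing over a graded family.* Let 𝓢 be a graded family of weak sets, and put Φ = Σ_{S∈𝓢} f(S). For S ∈ 𝓢, let A_S be S with its children in 𝓢 removed. The sets A_S are pairwise disjoint.

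Choose a pair (s,t) of D_{f(S)} with s ∈ S and t ∉ S. A child of S containing s would have f-value at least f(S), which gradedness forbids. So s ∈ A_S. In particular, the chosen ordered pairs are distinct.

Anything that crosses A_S crosses S or one of its children. Since all members of 𝓢 are weak,

Σ_S (a(A_S) + d_R(A_S)) ≤ 2Σ_S (a(S) + d_R(S)) ≤ Φ/8.

Now sum (7) over the sets A_S whose pair is not bad. This gives |R_w| ≥ (Φ − b)/4 − Φ/8. Therefore β(w) ≤ 8|R_w| + 2b. The lemma follows from E|R_w| = 5N_w and (6). □

**Proof of Theorem 2.3:** Consider one group. Let C be the total cost of its spiders divided by M. Then C = ∫N_w dw, and C ≤ 16c·x^g by Lemma 3.6.

Apply Lemma 3.7 to the spiders, with z_e = 16/M and with G consisting of 16 copies of R and 16 copies of P. The sets with q_w(S) > 0 are exactly the weak sets.

We claim that X(w) ≤ β(w). For S ∈ 𝓛_w, let f*(S) be the largest f-value of a member of 𝓛_w contained in S. Form strands by continuing from each set to a child with the largest f*-value.

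On the strand with top U, some set has f-value f*(U). Select the lowest such set. All its proper descendants in 𝓛_w have smaller f-values, since otherwise the value f*(U) would occur lower on the strand. The selected sets therefore form a graded family of weak sets. Since q_w(U) ≤ f*(U), the claim follows from (4).

By Lemmas 3.7 and 3.8, the completion has expected cost at most 32C + 41C. The 16 copies of R have expected cost 80C. By Lemma 3.5, these purchases and the 32 copies of B cover the pairs of the group in the original hypergraph.

By Lemma 3.4(a), the values C of all groups sum to at most 64c·x. So Steps 1, 3, 4 and 5 have expected cost O(c·x) in total.

Step 2 costs O(log r)·c·x by Lemma 3.3, because h = O(log r). It is not needed if every positive requirement is at least 4r. The statement about FT-BSTP follows from Lemma 2.2. □

## 4 An Improved Approximation Algorithm for Unit Costs

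With unit costs, a greedy choice can replace the sample, and repetition is unnecessary.

Let k_v be the largest requirement involving the vertex v, or 0 if there is none. Order the vertices by nonincreasing k_v. For a hyperedge e, let e⁻ be e without its first vertex in this order. For R ⊆ E define

n_v(R) = |{e ∈ R : v ∈ e⁻}| and U(R) = Σ_v (k_v − n_v(R))⁺.

> **Algorithm Unit-Upgrade**
>
> 1. Start with R = ∅.
> 2. While some e ∉ R decreases U, add one that decreases it most.
> 3. Complete G = R by Lemma 3.7 with 𝓔 = E∖R, and output R ∪ F.

*Figure 2: The algorithm for unit costs.*

Let x be an optimal solution of the cut relaxation for the original requirements, and put N = LP = Σ_e x_e. We may assume N > 0.

**Lemma 4.1** After Step 2, |R| + U(R) ≤ (H(r−1) + 1)N.

**Proof:** Consider the set R at any stage. Let φ_v be the x-weight of the hyperedges whose first vertex is v, so that Σ_v φ_v = N. Since d_x({v}) ≥ k_v and x ≤ 1,

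Σ_{e ∉ R: v ∈ e⁻} x_e ≥ k_v − n_v(R) − φ_v.

Sum this over the vertices with n_v(R) < k_v. If γ is the largest decrease of U that one hyperedge can achieve, we obtain

γN ≥ U(R) − N.  (8)

Initially U ≤ Σ_v d_x({v}) ≤ rN. At termination γ = 0, so U(R) ≤ N.

A step that lowers U by γ passes through an interval of length γ. Spread its cost of one uniformly over this interval. By (8), the density is at most 1/j on the range (jN, (j+1)N], for j = 1, …, r − 1. It is at most 1 below N. Hence |R| ≤ H(r−1)·N + N − U(R). □

**Lemma 4.2** Step 3 adds at most 2N + U(R) hyperedges.

**Proof:** Use the restriction of x to E∖R as z in Lemma 3.7. Since x ≤ 1, we have d_R + d_z ≥ f. For w > 1 we have X(w) = 0. For 0 < w ≤ 1 we have q_w = f − d_R.

Call the first vertex of a set its *leader*. The members of 𝓛_w with a given leader form a strand.

Let S have leader v. Then f(S) ≤ k_v. Every hyperedge e with v ∈ e⁻ contains an earlier vertex, which lies outside S, so e crosses S. Thus q_w(S) ≤ k_v − n_v(R).

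Different strands have different leaders, so (4) gives X(w) ≤ U(R). □

Adding the two bounds gives |R ∪ F| ≤ (H(r−1) + 3)·LP. Together with Lemma 2.2, this proves Theorem 2.4.

## 5 Hardness Results

**Theorem 5.1 (Trevisan [20])** It is NP-hard to approximate Set Cover with sets of size at most σ within a factor ln σ − O(ln ln σ).

**Proof of Theorem 2.5:** We use a bounded-degree form of the reduction in [15].

Create one node for each set. Attach these nodes by links of type 0 to distinct nodes of a *root path*, whose links also have type 0. For each element, create a path of links of type 0 with one node for each set containing the element. Join each such node to the node of its set by a link of type 1. All costs and requirements are 1. The maximum degree is at most max{σ + 1, 3}.

Upgrading the nodes of a set cover connects the network by fast links.

Conversely, take a feasible installation. Units on the root path can be removed, and a unit on an element path can be moved to the adjacent set node. Each element path must have a fast link to some set node. So the upgraded sets now form a cover whose size is at most the original number of units.

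The reduction preserves approximation ratios, whether or not several units per node are allowed. Theorem 5.1 completes the proof. □
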